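# Adaptive noise for Bregman contrastive estimation: Minimax robustness and the optimal number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman contrastive estimation (BCE) learns an unnormalized model by classifying data against noise. Its robustness has been established through the influence function, and the noise distributions recommended for it depend on the unknown data distribution. This paper determines how robust contrastive estimation can be when the noise must be learned from contaminated data. Suppose that the log-ratio of the data density to the initial noise is at most $R$ in absolute value, a fraction $\varepsilon$ of the data are outliers, and the model is trained in $r$ successive rounds. We prove that the best worst-case squared Hellinger error is of order $\min\{1,\varepsilon R^{1/r}\}$ in large samples. The upper bound is a finite-sample oracle inequality for arbitrary finite unnormalized models. It is attained by a noise update that runs an error-tolerant binary search at every point of the sample space simultaneously. The lower bound covers all noise distributions and all separable losses, even with parallel training runs. Both bounds concern training runs that return a fit at least as good as the true density; for exact global minimizers, the lower bound holds up to a factor $r$. In particular, about $\log R$ rounds make BCE minimax robust, with no dependence on the dimension in the contamination term. With the classification error as the loss, logarithmically many rounds also give the optimal term $O(\varepsilon)$ in total variation.

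## 1 INTRODUCTION

Many statistical models are specified only up to a normalizing constant. *Noise contrastive estimation* (NCE) [Gutmann and Hyvärinen, 2012] treats that constant as a free parameter and trains the model to distinguish data from artificial noise. The resulting estimator is an ordinary empirical risk minimizer, which accounts for much of its appeal.

The logistic loss in NCE is sensitive to outliers, and several robust alternatives have been studied [Uehara et al., 2018, Sasaki and Takenouchi, 2024]. Fujii et al. [2026] introduced *Bregman contrastive estimation* (BCE), which applies a Bregman divergence to the class posterior. They gave conditions for a bounded influence function and derived optimal noise distributions under robustness constraints.

Two questions remain. First, a bounded influence function describes infinitesimal contamination of a fixed model. It does not say whether one percent of outliers is tolerable in a large model, and local linearity can itself force a bias that grows with the dimension [He and Simpson, 1993]. Second, the optimal noise distributions of Fujii et al. [2026] and Chehab et al. [2022] are expressed through the unknown data density. In practice one starts from a crude noise distribution and alternates between training and updating it [Goodfellow et al., 2014, R. Gao et al., 2020]. Each update then inherits the damage done by the outliers, and it is unclear whether the iteration repairs that damage.

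This paper answers both questions. Let $R$ bound the absolute log-ratio of the data density to the initial noise. It measures the gap that Rhodes et al. [2020] call the density chasm, and it typically grows with the dimension. We show that, with contamination ratio $\varepsilon$ and $r$ rounds of training, the optimal worst-case squared Hellinger error has order

$$\min\{1,\ \varepsilon R^{1/r}\}. \tag{1}$$

Thus a single fit can fail completely at $\varepsilon\asymp1/R$, whatever its loss and noise. Adapting the noise removes this weakness quickly, as Table 1 shows.

Table 1: Consequences of (1), up to constant factors.

| Rounds | Squared Hellinger error (capped at 1) | Tolerable contamination |
|---|---|---|
| $1$ | $\varepsilon R$ | $1/R$ |
| $2$ | $\varepsilon\sqrt R$ | $1/\sqrt R$ |
| $r$ | $\varepsilon R^{1/r}$ | $R^{-1/r}$ |
| $\log R$ | $\varepsilon$ | constant |

The upper bound rests on a new use of the noise. A fitted classifier tells us, at every point, whether the data density is above or below the noise intensity. With a bounded loss, outliers can falsify only an $O(\varepsilon)$ share of the clear-cut answers. We therefore choose the noise so that, at each point, these comparisons form a search for the log-density that tolerates false answers. The method works with the $\tau$-NCE and $\rho$-NCE losses of Fujii et al. [2026] and needs no smoothness or identifiability of the model.

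For the lower bound, we construct models in which each round reveals only a few more digits of the log-density. The learner may use arbitrary separable losses, data-dependent noise, and unlimited computation between rounds. To our knowledge, neither the upper nor the lower bound on the number of rounds was previously known.

Section 2 states the problem and reviews related work, and Section 3 describes the noise update. The upper bounds are in Section 4 and the lower bound is in Section 5. Section 6 discusses what remains open. Appendix A lists the notation, and Appendices B–E contain the proofs.

## 2 BACKGROUND

Let $P_0$ be the initial noise distribution on a space $\Omega$. **All densities are taken with respect to $P_0$.** An *unnormalized model* is a set $\mathcal Q$ of $N\ge2$ measurable functions $q:\Omega\to[0,\infty)$. For a parametric model, $\mathcal Q$ is obtained by storing the parameter and the free normalizing constant with finite precision. Our upper bounds include an approximation term that accounts for this discretization. We write

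$$H^2(p,q):=\int(\sqrt p-\sqrt q)^2\,\mathrm dP_0,\qquad \|p-q\|_1:=\int|p-q|\,\mathrm dP_0 .$$

A sample of size $n$ is drawn independently from a distribution $P_{\rm d}$ with density $p_{\rm d}$. An adversary replaces at most $\varepsilon n$ points, and we observe the result $x_1,\dots,x_n$. Up to constants, our upper bounds then also cover sampling from Huber's model

$$(1-\varepsilon)P_{\rm d}+\varepsilon\Delta \tag{2}$$

with an arbitrary outlier distribution $\Delta$. Indeed, (2) produces at most $2\varepsilon n+\log(1/\delta)$ outliers with probability at least $1-\delta$. Our lower bound holds already under (2).

The quality of the initial noise is described by a number $R\ge1$ and the tail probability

$$T_R:=P_{\rm d}\big(|\log p_{\rm d}|>R\big).$$

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

For a convex function $\varphi$, put $k_\varphi(z):=\varphi''(z)+\varphi''(1-z)$ and define

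$$A(f):=\int_f^1(1-z)k_\varphi(z)\,\mathrm dz,\qquad B(f):=\int_0^f z\,k_\varphi(z)\,\mathrm dz. \tag{3}$$

This is the standard integral form of a proper binary loss [Buja et al., 2005]. Given a noise density $p_{\rm n}$ and a noise ratio $\nu$, the modeled posterior probability of the data class is $f=q/(q+\nu p_{\rm n})$. Up to additive constants, BCE charges $A(f)$ at each data point and $B(f)$ at each noise point.

We use two kinds of loss:

(A1) *Smooth bounded loss:* $0<c_\varphi\le k_\varphi\le C_\varphi<\infty$ on $(0,1)$.

(A2) *Classification error:* $A(f)=\mathbf 1\{f<1/2\}$ and $B(f)=\mathbf 1\{f\ge1/2\}$.

Assumption (A1) holds for $\tau$-NCE, for $\rho$-NCE, and for power NCE with $\beta\ge1$. The loss in (A2) is the limiting case $\varphi(z)=|z-1/2|/2$.

### 2.2 ROBUST ESTIMATION AND ITERATED CLASSIFICATION

Estimators with dimension-free contamination error exist for general normalized models. The minimum distance estimator of Yatracos [1985] has total variation error $O(\varepsilon+\sqrt{\log N/n})$; see also Bousquet et al. [2019]. The $\rho$-estimator of Baraud et al. [2017] has squared Hellinger error $O(\varepsilon+\log N/n)$. The dependence on $\varepsilon$ is optimal in both cases by a two-point argument [Chen et al., 2018]. These estimators compare every candidate with its competitors, so they solve a min–max problem. The same is true of robust adversarial networks [C. Gao et al., 2020]. We ask how many ordinary risk minimizations can replace that problem.

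Minimum divergence estimators can have breakdown points independent of the dimension [Roy et al., 2026]. That property prevents the estimate from diverging, whereas we require it to be accurate. Gopi et al. [2020] study rounds of adaptivity in hypothesis selection, with pairwise comparisons under privacy constraints as the resource.

Sequences of classifiers also appear in boosted density estimation [Cranko and Nock, 2019] and in telescoping and annealed NCE [Rhodes et al., 2020, Chehab et al., 2023]. These methods move through a chain of nearby distributions. Our update is closer to the recovery of probabilities from threshold classifiers [Langford and Zadrozny, 2005]. Its exponential reweighting comes from probabilistic bisection [Horstein, 1963] and from search with false answers [Rivest et al., 1980].

## 3 BREGMAN CONTRASTIVE ESTIMATION WITH ADAPTIVE NOISE

We allow the noise to test several values of the log-density at each point. A *contrast* is a conditional distribution $w(\mathrm dv\mid x)$ of a real *level* $v$. The noise sample $\mathcal Y$ is a Poisson process of pairs $(y,v)$ with intensity $n e^v w(\mathrm dv\mid y)P_0(\mathrm dy)$. With

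$$f_q(x,v):=\frac{q(x)}{q(x)+e^v},$$

the empirical risk is

$$\widehat{\mathcal L}_w(q):=\frac1n\sum_{i=1}^n\int A\big(f_q(x_i,v)\big)\,w(\mathrm dv\mid x_i)+\frac1n\sum_{(y,v)\in\mathcal Y}B\big(f_q(y,v)\big). \tag{4}$$

If $w(\cdot\mid x)$ is the point mass at $\log(\nu p_{\rm n}(x))$, this is the usual BCE risk with a Poisson number of noise points. In general, it is BCE on pairs $(x,v)$, with model $qw$ and noise intensity $e^vw$, after averaging over the levels attached to the data.

Fix $\kappa>0$, and let $w_1(\cdot\mid x)$ be uniform on $[-R,R]$. In *search round* $t$, we train the model on $\widehat{\mathcal L}_{w_t}$ and obtain a fit $q_t\in\mathcal Q$. Write $\ell_t=\log q_t(x)$, and let $F_t$ be the distribution function of $w_t(\cdot\mid x)$. The next contrast has density

$$w_{t+1}(v\mid x)\ \propto\ w_t(v\mid x)\exp\big(-\kappa\,|F_t(v)-F_t(\ell_t)|\big). \tag{5}$$

Every round uses the same data and a fresh noise sample.

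To interpret (5), say that the fit votes *up* at levels $v\le\ell_t$ and *down* at levels $v>\ell_t$. After $k$ rounds, the masses of up-votes above $z$ and of down-votes below $z$ are

$$U_k(z):=\sum_{t\le k}\big(F_t(\ell_t)-F_t(z)\big)_+,\qquad D_k(z):=\sum_{t\le k}\big(F_t(z)-F_t(\ell_t)\big)_+ .$$

Both count against the hypothesis $\log p_{\rm d}(x)=z$. Define

$$a_k(x):=\min\Big\{z\in[-R,R]:U_k(z)\le\frac k\kappa\Big\},\qquad b_k(x):=\min\{a_k(x)+\gamma_k,R\},\qquad \gamma_k:=2R\Big(\frac{2e^2}{\kappa}\Big)^k. \tag{6}$$

The next proposition shows that many votes support each end of this short interval. It is deterministic and assumes nothing about the fits.

**Proposition 1** (Bracketing)**.** *For every $x$ and every sequence of fits,*

$$a_k>-R\ \Longrightarrow\ U_k(a_k)=k/\kappa,\qquad\qquad b_k<R\ \Longrightarrow\ D_k(b_k)\ge k/\kappa .$$

The proof is in Appendix B.

### 3.1 GENERATING THE NOISE

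All levels used below are at most $R+2$. Hence $\mathcal Y$ can be generated without any normalizing constant. Draw a Poisson number of pairs from $P_0(\mathrm dy)w(\mathrm dv\mid y)$, with mean $ne^{R+2}$, and retain each with probability $e^{v-R-2}$. This is expensive for large $R$: our theorems count training rounds, not noise samples.

The expense disappears if the members of $\mathcal Q$ are normalized and can be sampled. The mean of the noise term in (4) then equals

$$\mathbb E_{Y\sim q}\int\frac{1-f_q(Y,v)}{f_q(Y,v)}\,B\big(f_q(Y,v)\big)\,w(\mathrm dv\mid Y).$$

The integrand is bounded under (A1) and (A2), so the Monte Carlo error of this expression does not depend on $R$.

## 4 FINITE-SAMPLE ANALYSIS: HELLINGER AND TOTAL VARIATION ROBUSTNESS

Fix a reference member $q_\star\in\mathcal Q$, unknown to the learner. Our only requirement on training is the following:

(A3) In each round, $\widehat{\mathcal L}_{w_t}(q_t)\le\widehat{\mathcal L}_{w_t}(q_\star)$.

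Global minimizers satisfy (A3) for every $q_\star$. For $\delta\in(0,1)$, put

$$\Lambda:=r\log N+\log(1/\delta).$$

### 4.1 HELLINGER ERROR AFTER $r$ ROUNDS

Run $r-1$ search rounds with $\kappa=2e^2R^{1/r}$. In round $r$, let $w_r(\cdot\mid x)$ be uniform on

$$W(x):=[a_{r-1}(x)-2,\ b_{r-1}(x)+2].$$

The estimator is the last fit, restricted to this window:

$$\widehat p(x):=q_r(x)\,\mathbf 1\{\log q_r(x)\in W(x)\}. \tag{7}$$

**Theorem 1** (Robustness after $r$ rounds)**.** *Suppose that (A1) and (A3) hold. For every $r\ge1$, with probability at least $1-\delta$,*

$$H^2(\widehat p,p_{\rm d})\le C R^{1/r}\Big(\varepsilon+H^2(q_\star,p_{\rm d})+\frac\Lambda n\Big)+CT_R, \tag{8}$$

*where $C$ depends only on $c_\varphi$ and $C_\varphi$.*

*If $q_\star=p_{\rm d}$ and the penalty $R^{-1/r}\int q\,\mathbf 1\{\log q\notin W\}\,\mathrm dP_0$ is added to the last risk, in (A3) as well, then (8) also holds with the model member $q_r$ in place of $\widehat p$.*

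The proof is in Appendix C. The bound controls the estimate before normalization, so the normalizing constant is learned as well. Normalizing a nonzero estimate increases $H^2$ by at most a factor of four.

**Corollary 1** (Minimax robustness)**.** *If $R\ge2$ and $r=\lceil\log R\rceil$, then with probability at least $1-\delta$,*

$$H^2(\widehat p,p_{\rm d})\le C\Big(\varepsilon+H^2(q_\star,p_{\rm d})+\frac{\log R\,\log N+\log(1/\delta)}{n}+T_R\Big).$$

This follows from $R^{1/r}\le e$. Up to the tail term and a factor $\log R$ in the sampling error, it is the guarantee of the $\rho$-estimator. It is obtained here for unnormalized models, from $\lceil\log R\rceil$ fits of one fixed BCE loss.

Since $P_{\rm d}(\log p_{\rm d}<-R)\le e^{-R}$ always holds, a suitable $R$ is often easy to find.

**Example 1** (Binary data)**.** *Let $\Omega=\{0,1\}^d$ and let $P_0$ be uniform. Then $R=d+\log n$ gives $T_R\le1/n$ for every data distribution. Thus $\lceil\log(d+\log n)\rceil$ rounds suffice for every model on binary vectors.*

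**Example 2** (Arbitrary finite families)**.** *Let $P_0$ be the uniform mixture of $N$ distributions, one of which is $P_{\rm d}$. Then $R=\log(nN)$ gives $T_R\le1/n$, and $O(\log\log(nN))$ rounds suffice.*

### 4.2 TOTAL VARIATION ERROR

Corollary 1 bounds the contamination error in total variation by $O(\sqrt\varepsilon)$. The same search attains the optimal order $\varepsilon$ under (A2). Run $r$ search rounds with $\kappa=2e^3$ and set

$$\widetilde p(x):=e^{a_r(x)} .$$

**Theorem 2** (Robustness in total variation)**.** *Suppose that (A2) and (A3) hold and that $\Lambda\le n$. With probability at least $1-\delta$,*

$$\|\widetilde p-p_{\rm d}\|_1\le C\Big(\varepsilon+\|q_\star-p_{\rm d}\|_1+\sqrt{\frac\Lambda n}\Big)+2Re^{-r}+e^{-R}+T_R, \tag{9}$$

*where $C$ is an absolute constant.*

The proof is in Appendix D.

**Example 3** (Gaussian mean)**.** *Let $P_0=N(0,I_d)$ and $P_{\rm d}=N(\theta,I_d)$, with $\|\theta\|\le\rho$ and $\rho\ge1$. Take an $n^{-1/2}$-net of the parameter ball, $R=\rho^2+\log(2n)$ and $r=\lceil\log(Rn)\rceil$. Then $T_R\le1/n$, and for fixed $\delta$ the right-hand side of (9) is*

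$$O\Big(\varepsilon+\log(2\rho n)\sqrt{d/n}\Big).$$

## 5 THE OPTIMAL NUMBER OF ROUNDS

We now show that no other choice of noise or separable loss improves the factor $R^{1/r}$. A learner who could inspect every member of $\mathcal Q$ could skip training and run the comparisons of Section 2.2. As in the oracle complexity of optimization [Nemirovski and Yudin, 1983], we therefore let the learner access the model only through training.

On a finite space $\Omega$, call an objective *separable* if it has the form

$$q\longmapsto\sum_{x\in\Omega}\psi_x\big(q(x)\big) \tag{10}$$

for arbitrary real functions $\psi_x$. No convexity, monotonicity or properness is required. This class contains (4), BCE with any $\varphi$, $p_{\rm n}$ and $\nu$, the ratio-based risks of Gutmann and Hirayama [2011], and density power divergences. An infinite logarithmic loss at $q(x)=0$ can be replaced by a sufficiently large finite value, because the models below take values in a fixed finite set. Objectives that couple different points, such as pseudo-likelihood, are not covered.

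An *$(r,J)$-procedure* knows $P_0$ and the data. In each of $r$ rounds, it submits $J$ separable objectives to an optimizer. For each objective it receives a member of $\mathcal Q$, as a complete table of values. Finally it outputs any nonnegative function $\widehat p$. It may use randomization and unlimited computation.

An optimizer is *admissible* if its answer always has objective value at most that of $p_{\rm d}\in\mathcal Q$. This is (A3). It is *exact* if it always returns a global minimizer.

**Theorem 3** (Lower bound for all losses and noise distributions)**.** *There is an absolute constant $c>0$ with the following property. Let $R,r,J$ be positive integers and let $0<\varepsilon\le1/2$. There is a number $N_0=N_0(R,r,J,\varepsilon)$ such that, for every $n$, some finite space $(\Omega,P_0)$ satisfies the following.*

*(a) For every $(r,J)$-procedure, there are a model with at most $N_0$ members, a true density in that model with $T_R=0$, an outlier distribution in (2), and an admissible optimizer such that, with probability at least $1/2$,*

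$$H^2(\widehat p,p_{\rm d})\ge c\min\{1,\varepsilon R^{1/r}\}.$$

*(b) The same statement holds, possibly on another space, with an exact optimizer and the bound $c\min\{1,\varepsilon R^{1/r}/r\}$.*

The proof is in Appendix E. The size of the model does not grow with $n$, so the error is not caused by a shortage of data. The sample space does grow with $n$, as it must to prevent the empirical distribution from being accurate.

Combining Theorems 1 and 3 gives (1).

**Corollary 2** (Optimal dependence on the number of rounds)**.** *Consider well-specified finite models with $T_R=0$, admissible optimizers, and $n\ge\Lambda/\varepsilon$. The smallest squared Hellinger error that $r$ rounds can guarantee with probability $3/4$ is of order $\min\{1,\varepsilon R^{1/r}\}$. In particular, $\Theta(\log R)$ rounds are necessary and sufficient for an error $O(\varepsilon)$ at all contamination levels. With exact optimizers, $\Omega(\log R/\log\log R)$ rounds are still necessary.*

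For each fixed $r$, the rate is therefore sharp for exact minimizers too. The procedure of Theorem 1 uses $J=1$, so parallel training does not improve the worst-case rate. Since $H^2(p,q)\le\|p-q\|_1$, the lower bounds also apply to total variation.

## 6 CONCLUSION

The worst-case robustness of contrastive estimation is governed by the quality of the initial noise and the number of times it is updated. With $r$ rounds, the optimal contamination term is $\varepsilon R^{1/r}$ in squared Hellinger distance, and every smooth bounded Bregman loss attains it. Logarithmically many rounds recover the contamination guarantees of min–max estimators.

Our bounds leave a factor $r$ undetermined for exact global minimizers, and we do not claim that the sampling terms are optimal. They also do not bound the time needed for a single nonconvex fit. Determining the optimal error under a limit on the number of noise samples remains open.

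## References

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, 207:425–517, 2017.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019.

A. Buja, W. Stuetzle, and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

O. Chehab, A. Gramfort, and A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. In *UAI*, 2022.

O. Chehab, A. Hyvärinen, and A. Risteski. Provable benefits of annealing for estimating normalizing constants: Importance sampling, noise-contrastive estimation, and beyond. In *NeurIPS*, 2023.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46:1932–1960, 2018.

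Z. Cranko and R. Nock. Boosted density estimation remastered. In *ICML*, 2019.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*, 2015.

Y. Fujii, H. Sasaki, and T. Kanamori. Bregman contrastive estimation as a general framework for learning unnormalized models: Efficiency, robustness and optimal noise. In *UAI*, PMLR 337:1604–1627, 2026.

C. Gao, Y. Yao, and W. Zhu. Generative adversarial nets for robust scatter estimation: A proper scoring rule perspective. *Journal of Machine Learning Research*, 21, 2020.

R. Gao, E. Nijkamp, D. P. Kingma, Z. Xu, A. M. Dai, and Y. N. Wu. Flow contrastive estimation of energy-based models. In *CVPR*, 2020.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In *NeurIPS*, 2014.

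S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. In *COLT*, 2020.

M. U. Gutmann and J. Hirayama. Bregman divergence as general framework to estimate unnormalized statistical models. In *UAI*, 2011.

M. U. Gutmann and A. Hyvärinen. Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, 13:307–361, 2012.

X. He and D. G. Simpson. Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Annals of Statistics*, 21:314–337, 1993.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *AISTATS*, 2005.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

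B. Rhodes, K. Xu, and M. U. Gutmann. Telescoping density-ratio estimation. In *NeurIPS*, 2020.

R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann, and J. Spencer. Coping with errors in binary search procedures. *Journal of Computer and System Sciences*, 20:396–404, 1980.

S. Roy, S. Basu, A. Ghosh, and A. Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

H. Sasaki and T. Takenouchi. Outlier-robust parameter estimation for unnormalized statistical models. *Japanese Journal of Statistics and Data Science*, 2024.

M. Uehara, T. Matsuda, and F. Komaki. Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983, 2018.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

# Supplementary Material

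## A NOTATION

Table 2: Main symbols.

| Symbol | Meaning |
|---|---|
| $P_0$ | Initial noise distribution and reference measure |
| $\mathcal Q$, $N$, $q_\star$ | Model, its size, and the reference member |
| $n$, $\varepsilon$, $r$ | Sample size, contamination ratio, and number of rounds |
| $R$, $T_R$ | Range of the log-density and the probability outside it |
| $w_t$, $q_t$ | Contrast and fit in round $t$ |
| $U_k$, $D_k$, $[a_k,b_k]$ | Vote masses and bracket after $k$ rounds |
| $\Lambda$ | $r\log N+\log(1/\delta)$ |
| $c$, $C$ | Positive constants that may change between lines |

In Appendix C, constants may depend on $c_\varphi$ and $C_\varphi$. Elsewhere they are absolute.

## B PROOF OF PROPOSITION 1

Fix $x$. The function $U_k$ is continuous and nonincreasing, with $U_k(R)=0$. Hence $a_k$ is well defined, and the first implication follows from continuity. The function $D_k$ is nondecreasing.

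Multiplying the normalizing factors in (5) and substituting $s=F_t(v)$ gives

$$\frac1{2R}\int_{-R}^Re^{-\kappa(U_k(z)+D_k(z))}\,\mathrm dz=\prod_{t=1}^k\int_0^1e^{-\kappa|s-F_t(\ell_t)|}\,\mathrm ds\le\Big(\frac2\kappa\Big)^k. \tag{11}$$

Suppose that $b_k<R$ and $D_k(b_k)<k/\kappa$. Then $b_k-a_k=\gamma_k$, and monotonicity gives $U_k+D_k<2k/\kappa$ on $[a_k,b_k]$. The left-hand side of (11) therefore exceeds $\gamma_ke^{-2k}/(2R)=(2/\kappa)^k$, a contradiction. □

## C PROOF OF THEOREM 1

For numbers $p,q\ge0$ and $v\in\mathbb R$, define

$$d(p,q,v):=(p+e^v)\Big(\frac q{q+e^v}-\frac p{p+e^v}\Big)^2=\frac{e^{2v}(p-q)^2}{(p+e^v)(q+e^v)^2}.$$

The second expression is at most $(p-q)^2/\max\{p,q\}$. When $|\log q-v|\le1$, it is at least $c(p-q)^2/(p+q)$. Thus

$$d(p,q,v)\le4(\sqrt p-\sqrt q)^2\quad\text{always}, \tag{12}$$

$$d(p,q,v)\ge c(\sqrt p-\sqrt q)^2\quad\text{if }|\log q-v|\le1. \tag{13}$$

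We also have

$$d(p,q,v)\ge cp \tag{14}$$

in each of the following cases:

- $|\log p-v|\ge1$ and $v$ lies between $\log p$ and $\log q$, endpoints included;
- $|\log p-v|\le1$ and $|\log q-\log p|\ge1$.

In both cases the two posterior probabilities in the first expression differ by at least an absolute constant.

Put

$$e_t(x;q):=\int d\big(p_{\rm d}(x),q(x),v\big)\,w_t(\mathrm dv\mid x),\qquad \mathcal E_t(q):=\int e_t(x;q)\,P_0(\mathrm dx),$$

and let $\xi:=\varepsilon+H^2(q_\star,p_{\rm d})+\Lambda/n$.

**Lemma 1.** *With probability at least $1-\delta$, for every $t\le r$ and $q\in\mathcal Q$,*

$$\widehat{\mathcal L}_{w_t}(q)-\widehat{\mathcal L}_{w_t}(q_\star)\ge c\,\mathcal E_t(q)-C\xi .$$

*Proof.* The contrast $w_t$ is determined by $(q_1,\dots,q_{t-1})$. There are at most $N^r$ such histories over all rounds. We may generate an independent noise sample for each history in advance.

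Fix a history and a member $q$. Let $Z(q)$ be the value of $\widehat{\mathcal L}_{w_t}(q)-\widehat{\mathcal L}_{w_t}(p_{\rm d})$ on the uncontaminated data. Write $f=f_q$ and $f_{\rm d}=f_{p_{\rm d}}$. By (3),

$$p_{\rm d}\{A(f)-A(f_{\rm d})\}+e^v\{B(f)-B(f_{\rm d})\}=(p_{\rm d}+e^v)\int_{f_{\rm d}}^f(z-f_{\rm d})k_\varphi(z)\,\mathrm dz .$$

Consequently,

$$\tfrac12c_\varphi\mathcal E_t(q)\le\mathbb EZ(q)\le\tfrac12C_\varphi\mathcal E_t(q).$$

Both $A$ and $B$ are $C_\varphi$-Lipschitz. Each summand of $Z(q)$ is therefore bounded by $C_\varphi/n$, and the data sum and the Poisson sum each have variance at most $C_\varphi^2\mathcal E_t(q)/n$. Bernstein's inequalities for independent sums and for Poisson integrals give

$$|Z(q)-\mathbb EZ(q)|\le C\Big(\sqrt{\mathcal E_t(q)\,y/n}+y/n\Big)$$

with probability at least $1-4e^{-y}$. Take $y=\log(4N^{r+1}/\delta)\le4\Lambda$. A union bound shows that, for all histories and members simultaneously,

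$$c\,\mathcal E_t(q)-C\Lambda/n\le Z(q)\le C\mathcal E_t(q)+C\Lambda/n.$$

By (12), $\mathcal E_t(q_\star)\le4H^2(q_\star,p_{\rm d})$. Finally, replacing $\varepsilon n$ data points changes each risk by at most $C_\varphi\varepsilon$. □

We work on the event of Lemma 1. By (A3), $\mathcal E_t(q_t)\le C\xi$ in every round. Let $k=r-1$, so that $\gamma_k=2R^{1/r}$, and write $u(x)=\log p_{\rm d}(x)$.

**The bracket is correct on most of the data distribution.** Define

$$G:=\{x:u(x)\in[a_k(x)-1,\ b_k(x)+1]\}.$$

We claim that

$$P_{\rm d}(G^c)\le CR^{1/r}\xi+T_R. \tag{15}$$

For $k=0$ this is immediate, since $[a_0,b_0]=[-R,R]$. Let $k\ge1$, and take $x\notin G$ with $|u(x)|\le R$.

If $u<a_k-1$, then $a_k>-R$. Proposition 1 provides up-votes of total mass $k/\kappa$ at levels $v$ with $u+1<v\le\ell_t$. If $u>b_k+1$, then $b_k<R$, and there are down-votes of total mass at least $k/\kappa$ at levels with $\ell_t\le v<u-1$. In either situation, the first case of (14) gives

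$$\sum_{t\le k}e_t(x;q_t)\ge c\,p_{\rm d}(x)\,k/\kappa .$$

The integral of the left-hand side is at most $Ck\xi$. This proves (15).

**The last fit is accurate within the bracket.** The window $W(x)$ has length between $4$ and $6R^{1/r}$.

If $\log q_r(x)\in W(x)$, then (13) applies on a part of the window of length at least one. If $\log q_r(x)\notin W(x)$ and $x\in G$, then $\widehat p(x)=0$, $|\log q_r(x)-u|\ge1$, and $[u-1,u+1]\subset W(x)$, so the second case of (14) applies. In both situations,

$$\Big(\sqrt{\widehat p(x)}-\sqrt{p_{\rm d}(x)}\Big)^2\le CR^{1/r}e_r(x;q_r).$$

At every remaining point, $x\notin G$ and the left-hand side equals $p_{\rm d}(x)$. Therefore

$$H^2(\widehat p,p_{\rm d})\le CR^{1/r}\mathcal E_r(q_r)+P_{\rm d}(G^c), \tag{16}$$

and (8) follows from (15).

**The penalized fit.** Denote the penalty by $\Pi(q)$. We have $\Pi(p_{\rm d})\le R^{-1/r}P_{\rm d}(G^c)$. Lemma 1, the penalized form of (A3), and (15) give

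$$c\,\mathcal E_r(q_r)+\Pi(q_r)\le C\xi+R^{-1/r}T_R.$$

Using $(\sqrt q-\sqrt p)^2\le p+q$ where $\log q_r\notin W$, we obtain

$$H^2(q_r,p_{\rm d})\le H^2(\widehat p,p_{\rm d})+R^{1/r}\Pi(q_r).$$

Together with (15) and (16), this completes the proof. □

## D PROOF OF THEOREM 2

In this appendix, set

$$e_t(x;q):=\int|p_{\rm d}(x)-e^v|\,\Big|\mathbf 1\{q(x)\ge e^v\}-\mathbf 1\{p_{\rm d}(x)\ge e^v\}\Big|\,w_t(\mathrm dv\mid x)$$

and $\mathcal E_t(q):=\int e_t(x;q)P_0(\mathrm dx)$. For a fixed history, let $\mathcal L_t$ be the expected risk on uncontaminated data. Direct calculation gives

$$\mathcal L_t(q)=\mathcal L_t(p_{\rm d})+\mathcal E_t(q),\qquad \mathcal L_t(p_{\rm d})=\iint\min\{p_{\rm d},e^v\}\,\mathrm dw_t\,\mathrm dP_0\le1 .$$

The two indicators differ only when $e^v$ lies between $q$ and $p_{\rm d}$. Hence $\mathcal E_t(q_\star)\le\|q_\star-p_{\rm d}\|_1$.

The losses lie in $[0,1]$, so the variance of the uncontaminated empirical risk is at most $(1+\mathcal E_t(q))/n$. Apply Bernstein's inequalities and the union bound as in Lemma 1, using $\Lambda\le n$. With probability at least $1-\delta$, every such risk is within $\mathcal E_t(q)/2+C\sqrt{\Lambda/n}$ of its mean. Contamination changes each risk by at most $\varepsilon$. By (A3),

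$$\mathcal E_t(q_t)\le C\Big(\varepsilon+\|q_\star-p_{\rm d}\|_1+\sqrt{\Lambda/n}\Big)\qquad(t\le r). \tag{17}$$

Fix $x$, and write $p=p_{\rm d}(x)$, $a=a_r(x)$, $b=b_r(x)$ and $\bar e=r^{-1}\sum_te_t(x;q_t)$.

Suppose that $a>-R$ and $p<e^a$. Every up-vote above $a$ is then wrong and costs at least $e^a-p$. By Proposition 1, these votes have mass $r/\kappa$, so $e^a-p\le\kappa\bar e$. The same argument applies to the down-votes below $b$ when $b<R$ and $p>e^b$. Including the boundary cases, we obtain

$$(e^a-p)_+\le\kappa\bar e+e^{-R},\qquad (p-e^b)_+\le\kappa\bar e+p\,\mathbf 1\{\log p>R\}.$$

Since $e^a\ge e^{-\gamma_r}e^b$, we also have $(p-e^a)_+\le\gamma_rp+(p-e^b)_+$. Thus

$$|e^a-p|\le2\kappa\bar e+\gamma_rp+e^{-R}+p\,\mathbf 1\{\log p>R\}.$$

Integrate, and use (17) and $\gamma_r=2Re^{-r}$. □

## E PROOF OF THEOREM 3

We prove both parts together. Put $r'=1$ for part (a) and $r'=r$ for part (b), and let

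$$\eta:=50R^{-1/r}.$$

If $\eta r'>1/8$, then $R^{1/r}/r'<400$, and a lower bound of order $\varepsilon$ suffices. Take three points with $P_0=(1-\varepsilon,\varepsilon/2,\varepsilon/2)$, and the model consisting of $p_1=(1,2,0)$ and $p_2=(1,0,2)$. The density $\max\{p_1,p_2\}/(1+\varepsilon)$ is an $\varepsilon$-contamination of both. With a fixed exact optimizer, the output has the same law under either truth. Since $H^2(p_1,p_2)=2\varepsilon$, the error is at least $\varepsilon/2$ with probability at least $1/2$ under one of them.

From now on, assume that $\eta r'\le1/8$, and put

$$\lambda:=\min\Big\{\frac12,\frac{\varepsilon}{8\eta r'}\Big\}=\min\Big\{\frac12,\frac{\varepsilon R^{1/r}}{400r'}\Big\}.$$

We show that the error is at least $\lambda/160$.

### E.1 A PARTITION OF THE LEVELS

**Lemma 2.** *Every finite interval $I$ of integers has a partition into intervals with the following properties. Let $u$ be uniform on $I$, and let $I'$ be the block containing $u$. For every nonnegative nondecreasing function $h$,*

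$$\mathbb Eh(\min I')\ge(1-\eta)\,\mathbb Eh(u). \tag{18}$$

*Moreover, $\mathbb P(|I'|<y|I|)\le3y/\eta$ for every $y>0$.*

*Proof.* Number the elements $j=1,\dots,|I|$ from the largest to the smallest. Use the blocks $(z_i,z_{i+1}]$, where

$$z_0=0,\qquad z_1=1,\qquad z_{i+1}=\min\{|I|,\ z_i+\lceil\eta z_i\rceil\}\quad(i\ge1).$$

It suffices to check (18) when $h$ is the indicator of the $z$ largest elements. Let $z_i$ be the largest endpoint not exceeding $z$. The two expectations are $z_i/|I|$ and $z/|I|$, and $z\le(1+\eta)z_i$. This proves (18).

Except possibly for the last block, the block containing position $j$ has size at least $\eta j/2$. These blocks contribute at most $2y/\eta$ to the probability in the second claim. The last block contributes at most $y$. □

Let $u$ be uniform on $I_0=\{0,\dots,R-1\}$. Repeated use of Lemma 2 gives intervals $I_0\supset I_1\supset\dots\supset I_r\ni u$. Given $I_0,\dots,I_t$, the variable $u$ is uniform on $I_t$.

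By the second claim of the lemma, each variable

$$\Big(\log\frac{\eta|I_{t-1}|}{3|I_t|}\Big)_+$$

has mean at most one. With probability at least $1/2$, their sum is at most $2r$. On that event,

$$|I_r|\ge R\Big(\frac{\eta}{3e^2}\Big)^r=\Big(\frac{50}{3e^2}\Big)^r\ge2 .$$

Hence

$$\mathbb P(|I_r|\ge2)\ge1/2. \tag{19}$$

### E.2 THE RANDOM INSTANCE

We take an integer $L$ large in terms of $(R,r,J,\varepsilon)$. All $o(\cdot)$ terms below refer to $L\to\infty$, and are uniform in $n$ and in the procedure. Let $M$ be a multiple of $2^R$ with $M\ge100n^22^R$. The space is

$$\Omega=\{*\}\cup([L]\times[M]).$$

The distribution $P_0$ gives mass $1-\lambda$ to $*$ and is uniform elsewhere. We call $\{i\}\times[M]$ *cell* $i$.

Independently for each cell, draw a level $u_i$ uniformly from $\{0,\dots,R-1\}$. Let $I_t(i)$ be its intervals from Section E.1, and put $\underline u_t(i)=\min I_t(i)$. Also draw a uniformly random chain

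$$[M]=K_i(0)\supset K_i(1)\supset\dots\supset K_i(u_i),\qquad |K_i(k)|=2^{-k}M .$$

Independently of these, draw sets $[L]=V_1\supset\dots\supset V_{r+1}$ as follows.

- In part (a), $V_1=\dots=V_r$, and each cell is removed independently with probability $4\eta$ in the last step.
- In part (b), each remaining cell is removed independently with probability $4\eta$ in every step.

Let $\dagger$ be a symbol ordered below all integers. For a vector $\boldsymbol k$ with $k_i\in\{\dagger,0,\dots,u_i\}$, define

$$q_{\boldsymbol k}(*)=1,\qquad q_{\boldsymbol k}(i,y)=\begin{cases}2^{k_i}\,\mathbf 1\{y\in K_i(k_i)\},&k_i\ne\dagger,\\0,&k_i=\dagger.\end{cases}$$

Each cell with $k_i\neq\dagger$ has mass $\lambda/L$. The possible normalizing factors form the set

$$\mathcal S=\{(1-\lambda+\lambda j/L)^{-1}:0\le j\le L\}\subset[1,2].$$

**Truth and data.** The true density is $p_{\rm d}=s_\star q_{\boldsymbol k^\star}$, where $k_i^\star=u_i$ on $V_{r+1}$, $k^\star_i=\dagger$ elsewhere, and $s_\star\in\mathcal S$ normalizes it. Its nonzero values lie in $[1,2^R]$, so $T_R=0$.

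The observations have density $q_{\boldsymbol u}$. This satisfies

$$q_{\boldsymbol u}\ge(1-\varepsilon')p_{\rm d},\qquad \varepsilon'=\lambda(1-|V_{r+1}|/L).$$

Since $\mathbb E\varepsilon'\le4\eta r'\lambda\le\varepsilon/2$, the law of large numbers gives $\varepsilon'\le\varepsilon$ with probability $1-o(1)$. On this event the observations follow (2).

**Model.** Set $m_0=1$ and

$$m_t=\lceil60Jr\eta^{-2}m_{t-1}\log L\rceil\qquad(1\le t\le r).$$

In particular, $m_r\log L=o(L)$. For $t\le r$, $s\in\mathcal S$ and $S\subset[L]$ with $|S|\le m_t$, the *box* $(t,s,S)$ consists of all functions $sq_{\boldsymbol k}$ such that

$$k_i=\dagger\ \ (i\notin V_t),\qquad k_i\le\underline u_t(i)\ \ (i\in V_t\setminus S),\qquad k_i\le u_i\ \ (i\in V_t\cap S).$$

We call $t$ the *stage* of the box. The model $\mathcal Q$ consists of $p_{\rm d}$ and all members of all boxes. It has at most $N_0=(L+1)(R+1)^L$ members.

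**Optimizer.** Order the triples $(t,s,S)$ by increasing stage, and in a fixed way within each stage. In part (a), select the first box containing a member at least as good as $p_{\rm d}$. In part (b), select the first box containing a global minimizer. Return the minimizer over that box whose vector $\boldsymbol k$ is lexicographically first. If no box qualifies, return $p_{\rm d}$. These optimizers are admissible and exact, respectively.

### E.3 DECOUPLING THE DATA FROM THE LEVELS

The cell labels of the observations are independent of the instance. Within cell $i$, the observations are uniform on $K_i(u_i)$. Replace these draws by draws without replacement. This changes the joint law by at most $n^22^R/M\le0.01$ in total variation.

Given the cell labels and $u_i$, the pair consisting of the observations in cell $i$ and its chain is now uniform over all compatible pairs. By permutation symmetry, it can be generated as follows:

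1. Draw distinct observations uniformly from $[M]$.
2. Draw a uniform full chain $K_i(0)\supset\dots\supset K_i(R-1)$ whose sets all contain them.
3. Truncate the chain at $u_i$.

In this description, the data and the full chains are independent of $(\boldsymbol u,V_1,\dots,V_{r+1})$.

We condition on the data, the full chains, and the randomness of the procedure. The procedure is then deterministic, and $q_{\boldsymbol k}$ is a fixed function for every $\boldsymbol k\in\{\dagger,0,\dots,R-1\}^L$.

Let $\mathcal F_t$ be generated by the intervals $I_0(i),\dots,I_t(i)$ of all cells and by $V_1,\dots,V_{t+1}$. Given $\mathcal F_t$, the levels $u_i$ are independent and uniform on $I_t(i)$.

### E.4 EACH ROUND ADVANCES AT MOST ONE STAGE

Fix $t\le r$. Put $V'=V_{r+1}$ in part (a) and $V'=V_{t+1}$ in part (b). In both cases, given $\mathcal F_{t-1}$, the set $V'$ retains each cell of $V_t$ independently with probability $1-4\eta$, independently of the levels.

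**Lemma 3.** *Fix $s\in\mathcal S$ and an $\mathcal F_{t-1}$-measurable separable objective. With conditional probability at least $1-3e^{-\eta^2m_t/6}$, some box $(t,s,S)$ contains a member at least as good as every $sq_{\boldsymbol k}$ with $\boldsymbol k\le\boldsymbol u$ and $k_i=\dagger$ for $i\notin V'$.*

*Proof.* All probabilities are conditional on $\mathcal F_{t-1}$. By separability, the objective at $sq_{\boldsymbol k}$ equals a constant minus $\sum_i\Gamma_i(k_i)$, where the functions $\Gamma_i$ are deterministic and $\Gamma_i(\dagger)=0$. Define

$$g_i(k):=\max_{\dagger\le j\le k}\Gamma_i(j).$$

These functions are nonnegative and nondecreasing. It suffices to find $S\subset V_t$ with $|S|\le m_t$ and

$$\sum_{i\in S}g_i(u_i)+\sum_{i\in V_t\setminus S}g_i(\underline u_t(i))\ \ge\ \sum_{i\in V'}g_i(u_i). \tag{20}$$

Let $\vartheta\ge0$ be the smallest number satisfying

$$\sum_{i\in V_t}\mathbb P\big(g_i(u_i)>\vartheta\big)\le m_t/2,$$

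and take $S=\{i\in V_t:g_i(u_i)>\vartheta\}$. Chernoff's inequality gives $|S|\le m_t$ except with probability $e^{-m_t/6}$. If $\vartheta=0$, then (20) is immediate.

Suppose that $\vartheta>0$, and put $h_i=\min\{g_i/\vartheta,1\}$. Minimality of $\vartheta$ gives

$$\mu:=\sum_{i\in V_t}\mathbb Eh_i(u_i)\ge\sum_{i\in V_t}\mathbb P\big(g_i(u_i)\ge\vartheta\big)\ge m_t/2 .$$

Define

$$X=\sum_{i\in V_t}h_i(\underline u_t(i)),\qquad Y=\sum_{i\in V'}h_i(u_i),\qquad Z=\sum_{i\in V_t}\big(g_i(u_i)-\vartheta\big)_+ .$$

The left-hand side of (20) is at least $Z+\vartheta X$, and the right-hand side is at most $Z+\vartheta Y$. By (18) and the construction of $V'$,

$$\mathbb EX\ge(1-\eta)\mu,\qquad \mathbb EY=(1-4\eta)\mu .$$

Each of $X$ and $Y$ is a sum of independent variables in $[0,1]$, with mean at most $\mu$. By Bernstein's inequality,

$$X\ge(1-2\eta)\mu>(1-3\eta)\mu\ge Y$$

except with probability $2e^{-\eta^2\mu/3}\le2e^{-\eta^2m_t/6}$. This proves (20). □

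The actual objectives need not be $\mathcal F_{t-1}$-measurable, because earlier answers reveal the selected boxes. We handle this by counting descriptions, as in adaptive data analysis [Dwork et al., 2015].

Give an answer from box $(t',s,S)$ the *label* $(t',s,S,(u_i)_{i\in S})$. If $t'\le t$, the answer is determined by its label, the objective and $\mathcal F_t$. For large $L$, the number of possible labels of stage at most $t$ is at most

$$r(L+1)(LR+1)^{m_t}\le L^{4m_t}.$$

Consider any sequence of $J(t-1)$ labels of stage at most $t-1$. Simulating the procedure with these labels defines $J$ objectives for round $t$, all $\mathcal F_{t-1}$-measurable. For impossible sequences, use fixed default objectives. Apply Lemma 3 to every such sequence, objective and scale. The total failure probability is at most

$$3J(L+1)L^{4Jrm_{t-1}}e^{-\eta^2m_t/6}\le3J(L+1)L^{-6}=o(1).$$

The competitors covered by Lemma 3 include $p_{\rm d}$. In part (b), they also include every member of every box of stage greater than $t$. By induction and the ordering of the boxes, with probability $1-o(1)$, every answer in every round $t$ has stage at most $t$.

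On this event, the output belongs to an $\mathcal F_r$-measurable list of at most

$$L^{4Jrm_r}=e^{o(L)} \tag{21}$$

functions.

### E.5 THE REMAINING ERROR

Call cell $i$ *unresolved* if $i\in V_{r+1}$ and $|I_r(i)|\ge2$. The first event has probability at least $1-4\eta r'\ge1/2$ and is independent of the second. By (19), at least $L/5$ cells are unresolved with probability $1-o(1)$.

Condition on $\mathcal F_r$, which determines the unresolved cells and $s_\star$. In an unresolved cell, two possible levels $k<k'$ give true densities whose squared Hellinger distance on that cell is

$$\frac{s_\star\lambda}{L}\Big(2-2\cdot2^{-(k'-k)/2}\Big)>\frac{\lambda}{2L}.$$

By the triangle inequality, a fixed function has error less than $\lambda/(8L)$ on that cell for at most one level. Its error there is therefore at least $\lambda/(8L)$ with probability at least $1/2$, independently across unresolved cells.

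By Hoeffding's inequality, this happens in at least $L/20$ cells, except with probability $e^{-L/40}$. A union bound over the list in (21) gives

$$H^2(\widehat p,p_{\rm d})\ge\lambda/160 \tag{22}$$

with probability $1-o(1)$.

Returning to sampling with replacement costs at most $0.01$. For sufficiently large $L$, the events (22) and $\varepsilon'\le\varepsilon$ therefore hold together with probability greater than $1/2$. Averaging over the random instance yields a fixed instance with $\varepsilon'\le\varepsilon$ on which (22) has probability at least $1/2$. This proves both parts of the theorem. □
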